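# A Short Proof of the Large Deviations and First Exit Asymptotics for Heavy-Tailed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wang and Rhee on uniform sample-path large deviations for stochastic difference equations with regularly varying noise. One martingale estimate and one conditioning reduce the theorem to ordinary weak convergence, for truncated and untruncated dynamics at once. We then deduce their limit theorem for first exit times and locations by computing a hazard rate. Neither uniform $\mathbb M$-convergence nor a regeneration structure is needed.

## 1 Introduction

Rare events in systems with regularly varying noise are typically produced by a few large perturbations. At the level of sample paths, Hult et al. [2005] treated events caused by one large step of a random walk. Rhee et al. [2019] treated any number of steps, using the $\mathbb M$-convergence of Lindskog et al. [2014]. For dynamical systems, exits caused by one jump were studied by Imkeller and Pavlyukevich [2006] and Pavlyukevich [2011], and exits that need several truncated jumps by Wang et al. [2022].

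Wang and Rhee [2023a] stated a sample-path large deviations theorem for such systems that is uniform in the initial value (their Theorem 1), and a first exit theorem based on it (their Theorem 2). The proofs occupy Sections 3 and 4 and two appendices of Wang and Rhee [2023b]. They develop a uniform version of $\mathbb M$-convergence with its own Portmanteau theorem, treat truncated dynamics first, and remove the truncation by a further limit. Exits are analyzed through a theory of asymptotic atoms. The most recent treatment we know, Wang and Rhee [2026], keeps both frameworks. These two longer papers also cover multivariate models, which we do not consider.

This article proves both theorems in the generality of Wang and Rhee [2023a]. The simplification has three sources.

1. We discard a single event of probability $o(\lambda^k)$, where $\lambda^k$ is the scale of a $k$-jump event. Off this event, the whole path is within $o(1)$ of an ODE path with at most $k$ jumps. We give the ODE path the *actual increments* of the chain as its jumps, so one use of Gronwall's inequality suffices, however large the jumps are. There is no analysis between successive jump times and no separate untruncated case.
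2. We condition on an event of probability of order $\lambda^k$. The discarded event stays negligible, and the classical Portmanteau theorem applies.
3. For the exit problem, we compute the probability of leaving during the second of two deterministic time blocks. The Markov property turns this into the integral equation of the exponential law.

The limit measures and the comparison with jump-perturbed ODEs are due to Wang and Rhee. Cutting the noise at a power of the small parameter follows Imkeller and Pavlyukevich [2006], and exponential bounds for truncated variables go back to Fuk and Nagaev [1971]. Reduction to a fixed number of exceedances is familiar from hidden regular variation; see Dombry et al. [2022]. The principle that fast loss of memory gives exponential hitting times is classical; see Aldous [1989] and Fernandez et al. [2015]. The proofs below use only textbook facts: Gronwall's inequality, the maximal inequality for nonnegative supermartingales, elementary regular variation, and basic weak convergence (Billingsley [1999]).

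Section 2 contains the large deviations theorem and its proof. Section 3 applies that proof to the exit problem.

## 2 Sample-Path Large Deviations

Fix $b\in(0,\infty]$ and let $\varphi_b(u)\triangleq(u\wedge b)\vee(-b)$. Given iid random variables $Z,Z_1,Z_2,\dots$, consider

$$X_0^{\eta|b}(x)=x,\qquad X_j^{\eta|b}(x)=X_{j-1}^{\eta|b}(x)+\varphi_b\Big(\eta a\big(X_{j-1}^{\eta|b}(x)\big)+\eta\sigma\big(X_{j-1}^{\eta|b}(x)\big)Z_j\Big).\tag{1}$$

Write $H(u)\triangleq\mathbf P(|Z|>u)$ and $\lambda=\lambda(\eta)\triangleq\eta^{-1}H(\eta^{-1})$.

**Assumption 1.** *The noise is centered, $H$ is regularly varying with index $-\alpha<-1$, and $\mathbf P(\pm Z>u)/H(u)\to p^{(\pm)}\in(0,1)$ as $u\to\infty$. The functions $a,\sigma:\mathbb R\to\mathbb R$ are Lipschitz with constant $D$, and $\sigma>0$. If $b=\infty$, they are also bounded.*

Fix $T>0$; Wang and Rhee [2023a] take $T=1$. Let $\mathbb D$ be the space of càdlàg functions on $[0,T]$, with supremum norm $\|\cdot\|$ and $J_1$ metric

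$$\boldsymbol d(\xi,\zeta)\triangleq\inf_\pi\ \|\pi-\mathrm{id}\|\vee\|\xi\circ\pi-\zeta\|,$$

where $\pi$ ranges over increasing homeomorphisms of $[0,T]$. The interior and closure of a set $B$ are $B^\circ$ and $B^-$. The scaled path is $\boldsymbol X^{\eta|b}(x)\triangleq\{X^{\eta|b}_{\lfloor s/\eta\rfloor}(x):s\in[0,T]\}$.

Let $y_s(x)$ be the flow of $\dot y=a(y)$. For $\boldsymbol v\in\mathbb R^k$ and $\boldsymbol t$ with $0<t_1<\dots<t_k\le T$, let $\Psi(x,\boldsymbol v,\boldsymbol t)$ be the solution of

$$\xi(s)=x+\int_0^sa(\xi(u))\,du+\sum_{i=1}^kv_i\,\mathbb I\{t_i\le s\}.$$

For $\boldsymbol w\in\mathbb R^k$, let $h^{(k)|b}(x,\boldsymbol w,\boldsymbol t)$ be this path with the jumps chosen successively as $v_i=\varphi_b\big(\sigma(\xi(t_i-))w_i\big)$. Let $\mathbb D_A^{(k)|b}$ be the set of all paths $h^{(k)|b}(x,\boldsymbol w,\boldsymbol t)$ with $x\in A$, and put $\mathbb D_A^{(-1)|b}\triangleq\emptyset$. Because $\sigma>0$,

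$$\mathbb D_A^{(k)|b}=\big\{\Psi(x,\boldsymbol v,\boldsymbol t):\ x\in A,\text{ at most }k\text{ jumps, all }|v_i|\le b\big\}.\tag{2}$$

Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu(u,\infty)=p^{(+)}u^{-\alpha}$ and $\nu(-\infty,-u)=p^{(-)}u^{-\alpha}$ for $u>0$. Define

$$\mathbf C^{(k)|b}(B;x)\triangleq\int_{0<t_1<\dots<t_k<T}\int\mathbb I\big\{h^{(k)|b}(x,\boldsymbol w,\boldsymbol t)\in B\big\}\,\nu^{\otimes k}(d\boldsymbol w)\,d\boldsymbol t.$$

This measure is carried by $\mathbb D^{(k)|b}_{\{x\}}$. For $k=0$ it is the unit mass at $y_\cdot(x)$.

**Theorem 1** (Wang and Rhee). *Suppose that Assumption 1 holds. Let $k\ge0$, let $A\subset\mathbb R$ be nonempty and compact, and let $B\subseteq\mathbb D$ be a Borel set at positive distance from $\mathbb D_A^{(k-1)|b}$. Then*

$$\begin{aligned}\inf_{x\in A}\mathbf C^{(k)|b}(B^\circ;x)&\le\liminf_{\eta\downarrow0}\frac{\inf_{x\in A}\mathbf P(\boldsymbol X^{\eta|b}(x)\in B)}{\lambda^k(\eta)}\\&\le\limsup_{\eta\downarrow0}\frac{\sup_{x\in A}\mathbf P(\boldsymbol X^{\eta|b}(x)\in B)}{\lambda^k(\eta)}\le\sup_{x\in A}\mathbf C^{(k)|b}(B^-;x)<\infty.\end{aligned}\tag{3}$$

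*If $A=\{x\}$ and $\mathbf C^{(k)|b}(B^\circ;x)=\mathbf C^{(k)|b}(B^-;x)>0$, then*

$$\mathbf P\big(\boldsymbol X^{\eta|b}(x)\in\cdot\ \big|\ \boldsymbol X^{\eta|b}(x)\in B\big)\Rightarrow\frac{\mathbf C^{(k)|b}(\,\cdot\cap B;x)}{\mathbf C^{(k)|b}(B;x)}.\tag{4}$$

The hypothesis preceding (4) is not written out in Wang and Rhee [2023a], but it cannot be omitted. Positivity is needed for the limit to be defined. For the boundary condition, take $T=k=1$, $b=\infty$, $a\equiv\sigma\equiv1$, $x=0$ and

$$B=\{\xi:\xi(1)>2\}\cup\big\{\xi\in\mathbb D^{(1)|\infty}_{\{0\}}:\xi(1)<0\big\}.$$

The right side of (4) gives mass $p^{(-)}>0$ to the open set $\{\xi(1)<0\}$. The left side gives it no mass, because $\mathbb D^{(1)|\infty}_{\{0\}}$ contains no step function.

### 2.1 A Pathwise Approximation

We drop the superscripts $\eta$ and $b$ and write $h=h^{(k)|b}$, $W_j\triangleq\eta Z_j$ and $n\triangleq\lfloor T/\eta\rfloor$. Throughout, $\eta$ is sufficiently small, and limits in $\eta$ may be taken along any sequence tending to $0$.

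We use two properties of $\Psi$. First, if $\xi=u+\int_0^\cdot a(\xi)$ and $\xi'=u'+\int_0^\cdot a(\xi')$, then Gronwall's inequality gives

$$\|\xi-\xi'\|\le e^{DT}\|u-u'\|.\tag{5}$$

Second, $\Psi(x,\boldsymbol v,\boldsymbol t)(t_i-)$ is a composition of flows and translations, so it is a continuous function of $(x,v_1,\dots,v_{i-1},\boldsymbol t)$. It follows that $\Psi$ is $J_1$-continuous on $\{t_k<T\}$: match the jump times by a piecewise linear time change, and use the joint continuity of $y_s(x)$ on each piece.

Set $R\triangleq1+(\max_{x\in A}|x|+kb+|a(0)|T)e^{DT}$ if $b<\infty$, and $R\triangleq\infty$ otherwise. Since $|a(z)|\le|a(0)|+D|z|$, all paths in $\mathbb D^{(k)}_A$ are bounded by $R-1$. Let $C<\infty$ bound $|a|$ and $\sigma$ on $\{|z|\le R\}$.

Choose $p\in(1,\alpha\wedge2)$, so that $\mathbf E|Z|^p<\infty$. Then choose $\beta>0$ so small that

$$(1-\beta)p\ge1,\qquad(k+1)\big(\alpha(1-\beta)-1\big)>k(\alpha-1).\tag{6}$$

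Call an index $j\le n$ *big* if $|W_j|>\delta\triangleq\eta^\beta$. Let $\boldsymbol Y$ be the path $\Psi$ that starts at $x$ and jumps by $X_j-X_{j-1}$ at time $\eta j$ for each big $j$.

**Lemma 1.** *There are constants $\varepsilon_\eta\to0$ and events $G_\eta(x)$ with $\sup_{x\in A}\mathbf P(G_\eta(x)^{\complement})=o(\lambda^k)$ such that, on $G_\eta(x)$, at most $k$ indices are big and $\|\boldsymbol X(x)-\boldsymbol Y\|\le\varepsilon_\eta$.*

*Proof.* Suppose first that $|a|,\sigma\le C$ on all of $\mathbb R$. Define

$$M_j\triangleq\sum_{i\le j}\sigma(X_{i-1})W_i\,\mathbb I\{|W_i|\le\delta\},\qquad G_\eta(x)\triangleq\Big\{\text{at most }k\text{ indices are big},\ \max_{j\le n}|M_j|\le\sqrt\delta\Big\}.$$

Regular variation gives $H(u)=u^{-\alpha+o(1)}$. By (6), the probability of more than $k$ big indices is at most

$$\big(nH(\delta/\eta)\big)^{k+1}=\eta^{(k+1)(\alpha(1-\beta)-1)+o(1)}=o(\lambda^k).$$

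Let $U\triangleq W_1/\delta$. Since $\mathbf EU=0$ and $e^u\le1+u+u^2$ on $[-1,1]$, for $|s|\le1$ we have

$$\mathbf Ee^{sU\mathbb I\{|U|\le1\}}\le1+\mathbf E\big[|U|;|U|>1\big]+\mathbf E\big[U^2;|U|\le1\big]\le1+\mathbf E|U|^p\le1+\eta\,\mathbf E|Z|^p.$$

Taking $s=\pm\sigma(X_{j-1})/C$ conditionally on the past shows that $\exp\big(\pm M_j/(C\delta)-j\eta\mathbf E|Z|^p\big)$ are supermartingales. By the maximal inequality,

$$\mathbf P\Big(\max_{j\le n}|M_j|>\sqrt\delta\Big)\le2\exp\Big(T\,\mathbf E|Z|^p-\frac1{C\sqrt\delta}\Big)=o(\lambda^k).$$

Once $C(\eta+\delta)\le b$, truncation acts only at big indices. Summing (1) therefore gives

$$\boldsymbol X(s)=x+\int_0^sa(\boldsymbol X(u))\,du+\sum_{j\text{ big}}(X_j-X_{j-1})\mathbb I\{\eta j\le s\}+M_{\lfloor s/\eta\rfloor}+e(s).$$

The term $e(s)$ removes the drift over the big steps and over the last incomplete step, so $\|e\|\le(k+1)C\eta$ on $G_\eta(x)$. By (5), the lemma holds with $\varepsilon_\eta\triangleq e^{DT}\big(\sqrt\delta+(k+1)C\eta\big)$.

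In general, apply this to $a\circ\varphi_R$ and $\sigma\circ\varphi_R$. The new drift satisfies the same linear growth bound. On the resulting event $G_\eta(x)$, the modified $\boldsymbol Y$ is thus bounded by $R-1$, and the modified $\boldsymbol X$ by $R$. Hence both agree with the unmodified paths. ∎

### 2.2 Reduction to Weak Convergence

Fix $\rho>0$ and define

$$F\triangleq\big\{\xi:\boldsymbol d\big(\xi,\mathbb D_A^{(k-1)}\big)\ge\rho\big\},\qquad c\triangleq\frac{\rho e^{-DT}}{4C},\qquad K\triangleq\frac{(Tc^{-\alpha})^k}{k!},$$

with $F=\mathbb D$ if $k=0$. Let $E_\eta$ be the event that exactly $k$ indices $j\le n$ have $|W_j|>c$. Since $nH(c/\eta)\sim Tc^{-\alpha}\lambda\to0$, the binomial formula gives

$$\mathbf P(E_\eta)\sim K\lambda^k.\tag{7}$$

The measure $\nu^{\otimes k}(d\boldsymbol w)\,d\boldsymbol t$ has mass $K$ on $\{\text{all }|w_i|>c,\ 0<t_1<\dots<t_k<T\}$. Let $(\boldsymbol w^*,\boldsymbol t^*)$ have the normalized restriction as its law.

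**Proposition 1.**

1. *If $x\in A$ and $h(x,\boldsymbol w,\boldsymbol t)\in F$, then all $|w_i|>c$. Moreover, $\sup_{x\in A}\mathbf P(\boldsymbol X(x)\in F,\ E_\eta^{\complement})=o(\lambda^k)$.*
2. *If $x_\eta\to x$ in $A$, then $\boldsymbol X(x_\eta)\Rightarrow h(x,\boldsymbol w^*,\boldsymbol t^*)$ under $\mathbf P(\,\cdot\mid E_\eta)$.*

*Proof.* (1) Consider a path in $\mathbb D_A^{(k)}$ at distance at least $\rho/2$ from $\mathbb D_A^{(k-1)}$. By (2) it has exactly $k$ jumps, and deleting a jump $v_i$ produces a path in $\mathbb D_A^{(k-1)}$. By (5), the deletion moves the path by at most $e^{DT}|v_i|$. So every jump satisfies $|v_i|\ge2Cc$.

For $h(x,\boldsymbol w,\boldsymbol t)$ we have $|v_i|\le C|w_i|$, which proves the first claim. On $G_\eta(x)\cap\{\boldsymbol X(x)\in F\}$ the same observation applies to $\boldsymbol Y$. There are then exactly $k$ big indices, and each satisfies

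$$2Cc\le|X_j-X_{j-1}|\le C(\eta+|W_j|).$$

Once $\eta,\delta<c$, this implies $E_\eta$. The second claim follows from Lemma 1.

(2) We work under $\mathbf P(\,\cdot\mid E_\eta)$. The indices $j_1<\dots<j_k$ with $|W_j|>c$ form a uniformly chosen $k$-subset of $\{1,\dots,n\}$. Independently of them, the $W_{j_i}$ are iid with the law of $W_1$ given $|W_1|>c$. Put $\boldsymbol w^\eta=(W_{j_i})_i$, $\boldsymbol t^\eta=(\eta j_i)_i$ and $\boldsymbol v^\eta=(X_{j_i}-X_{j_i-1})_i$. Assumption 1 gives $(\boldsymbol w^\eta,\boldsymbol t^\eta)\Rightarrow(\boldsymbol w^*,\boldsymbol t^*)$.

By Lemma 1 and (7), $\mathbf P(G_\eta(x_\eta)\mid E_\eta)\to1$. On $G_\eta(x_\eta)\cap E_\eta$ the big indices are exactly the $j_i$, so $\boldsymbol Y=\Psi(x_\eta,\boldsymbol v^\eta,\boldsymbol t^\eta)$. On this event $|X_{j_i-1}-\boldsymbol Y(t_i^\eta-)|\le\varepsilon_\eta$, and since $\varphi_b$ is 1-Lipschitz,

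$$\big|v_i^\eta-\varphi_b\big(\sigma(\boldsymbol Y(t_i^\eta-))w_i^\eta\big)\big|\le C\eta+D\varepsilon_\eta|w_i^\eta|.$$

The right side tends to $0$ in probability, and $\boldsymbol Y(t_i^\eta-)$ is a continuous function of $(x_\eta,v_1^\eta,\dots,v_{i-1}^\eta,\boldsymbol t^\eta)$. Applying the continuous mapping theorem for $i=1,\dots,k$ in turn gives $(\boldsymbol w^\eta,\boldsymbol t^\eta,\boldsymbol v^\eta)\Rightarrow(\boldsymbol w^*,\boldsymbol t^*,\boldsymbol v^*)$, where $\boldsymbol v^*$ lists the jumps of $h(x,\boldsymbol w^*,\boldsymbol t^*)$. The continuity of $\Psi$ and the bound $\boldsymbol d(\boldsymbol X,\boldsymbol Y)\le\varepsilon_\eta$ complete the proof. ∎

*Proof of Theorem 1.* Choose $\rho$ with $B^-\subseteq F$. By Proposition 1(1) and (7), uniformly in $x\in A$,

$$\lambda^{-k}\mathbf P(\boldsymbol X(x)\in B)=K\,\mathbf P(\boldsymbol X(x)\in B\mid E_\eta)+o(1).$$

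Proposition 1(1) also shows that, for Borel $B'\subseteq F$,

$$\mathbf C^{(k)}(B';x)=K\,\mathbf P\big(h(x,\boldsymbol w^*,\boldsymbol t^*)\in B'\big)\le K.$$

Take a sequence $(\eta,x_\eta)$ along which the limsup in (3) is attained. By compactness we may assume $x_\eta\to x\in A$. Proposition 1(2) and the Portmanteau theorem bound this limsup by $\mathbf C^{(k)}(B^-;x)$. The same argument with $B^\circ$ gives the lower bound.

For (4), apply (3) to $B$ and to $O\cap B$ with $O$ open. As $\mathbf C^{(k)}(\partial B;x)=0$, we obtain

$$\liminf_{\eta\downarrow0}\mathbf P\big(\boldsymbol X(x)\in O\mid\boldsymbol X(x)\in B\big)\ge\frac{\mathbf C^{(k)}(O\cap B;x)}{\mathbf C^{(k)}(B;x)}.$$

This is the Portmanteau criterion for (4). ∎

## 3 First Exit Analysis

Let $I=(s_{\rm left},s_{\rm right})$ be a bounded interval containing $0$, and let $I_\epsilon\triangleq(s_{\rm left}+\epsilon,s_{\rm right}-\epsilon)$.

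**Assumption 2.** *The drift vanishes at $0$, and $xa(x)<0$ on $I\setminus\{0\}$.*

Let $\tau^{\eta|b}(x)\triangleq\min\{j\ge0:X_j^{\eta|b}(x)\notin I\}$. This time is a.s. finite, since a long enough run of large positive $Z_j$ forces an exit from any point of $I$. Put $r\triangleq|s_{\rm left}|\wedge s_{\rm right}$. In this section

$$k=\mathcal J_b^*\triangleq\lceil r/b\rceil,\qquad\ell\triangleq(k-1)b<r,$$

with $k=1$ and $\ell=0$ if $b=\infty$.

For $\boldsymbol w\in\mathbb R^k$ and $\boldsymbol s\in(0,\infty)^{k-1}$, start at $0$ and apply the $k$ jumps $z\mapsto z+\varphi_b(\sigma(z)w_i)$, following the flow for time $s_i$ between jumps $i$ and $i+1$. Let $g(\boldsymbol w,\boldsymbol s)$ be the position just after the last jump, and define

$$\check{\mathbf C}^{(k)|b}(B)\triangleq\iint\mathbb I\{g(\boldsymbol w,\boldsymbol s)\in B\}\,\nu^{\otimes k}(d\boldsymbol w)\,d\boldsymbol s,\qquad C_b^*\triangleq\check{\mathbf C}^{(k)|b}(I^{\complement}).$$

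**Theorem 2** (Wang and Rhee). *Suppose that Assumptions 1 and 2 hold, and that either $b=\infty$, or $b<\infty$ and $s_{\rm left}/b,\ s_{\rm right}/b\notin\mathbb Z$. Then $0<C_b^*<\infty$. Writing $\tau=\tau^{\eta|b}(x)$, for all $\epsilon,t>0$ and Borel $B\subseteq I^{\complement}$ we have*

$$\limsup_{\eta\downarrow0}\sup_{x\in I_\epsilon}\mathbf P\Big(C_b^*\eta\lambda^k(\eta)\tau>t;\ X^{\eta|b}_\tau(x)\in B\Big)\le\frac{\check{\mathbf C}^{(k)|b}(B^-)}{C_b^*}e^{-t},$$

$$\liminf_{\eta\downarrow0}\inf_{x\in I_\epsilon}\mathbf P\Big(C_b^*\eta\lambda^k(\eta)\tau>t;\ X^{\eta|b}_\tau(x)\in B\Big)\ge\frac{\check{\mathbf C}^{(k)|b}(B^\circ)}{C_b^*}e^{-t}.$$

Only the values of $a$ and $\sigma$ on $I$ enter this statement. As Wang and Rhee observe, the boundedness requirement for $b=\infty$ can therefore be dropped here.

### 3.1 Exits During the Second Block

Write $\mu\triangleq\check{\mathbf C}^{(k)|b}$. Every orbit of the flow in $I\setminus\{0\}$ is strictly monotone and tends to $0$, uniformly over compact sets of starting points. In particular:

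$(*)$ If a path as in (2) is at $z$ with $|z|+\ell<r$, then it stays bounded by $|z|+\ell$ for as long as it has made at most $k-1$ further jumps.

**Lemma 2.** *We have $\mu(I^{\complement})>0$, and $\mu(\{z\})=0$ whenever $|z|\ne b$. In particular, $\mu(\partial I)=0$.*

*Proof.* Positivity is clear if $b=\infty$. Otherwise $kb>r$. If all $w_i$ are large and point toward the nearer endpoint of $I$, and all $s_i$ are small, then $g\notin I$. These parameters have positive measure.

Fix $z$ with $|z|\neq b$. Given the other parameters, at most one $w_k$ leads to $z$ by an untruncated last jump. A truncated last jump to $z$ must start at $z\pm b\ne0$. This is impossible if $k=1$. If $k\ge2$, it holds for at most two values of $s_{k-1}$, because the preceding orbit lies in $I$ by $(*)$ and visits each nonzero point at most once. Tonelli's theorem gives $\mu(\{z\})=0$. ∎

The drift may vanish on $\partial I$, so we first consider the exit time $\tau_J$ from $J\triangleq I_\gamma$. Here $\gamma>0$ is so small that $\kappa\triangleq(r-\gamma-\ell)/3>0$ and $\mu(\partial J)=0$. Choose $T_0>0$ such that $|y_s(z)|\le\kappa$ for all $s\ge T_0$ and $z\in I_{\gamma/2}$, and set

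$$L\triangleq kT_0+1,\qquad m\triangleq\lfloor L/\eta\rfloor,\qquad\Delta\triangleq L\lambda^k.$$

For bounded continuous $f\ge0$, define

$$\mu_J(f)\triangleq\int_{J^{\complement}}f\,d\mu,\qquad q_\eta(x)\triangleq\Delta^{-1}\,\mathbf E\big[f(X_{\tau_J}(x));\ m<\tau_J\le2m\big].$$

**Lemma 3.** *We have $\mu(J^{\complement})<\infty$ and $\sup_{x\in J}q_\eta(x)=O(1)$. If $x_\eta\to0$, then $q_\eta(x_\eta)\to\mu_J(f)$.*

*Proof.* We use Proposition 1 with $T=3L$, $A=J^-$ and $\rho=\min\{\kappa,\gamma/2,1\}$.

We claim that $F$ contains every path $\xi$ that stays in $J$ on $[0,L]$ and leaves $J$ later. Suppose instead that $\boldsymbol d(\xi,\zeta)<\rho$ for some $\zeta\in\mathbb D_A^{(k-1)}$. Then $\zeta$ stays in $I_{\gamma/2}$ on $[0,kT_0]$. One of the intervals $((i-1)T_0,iT_0]$, $1\le i\le k$, contains no jump of $\zeta$, and at its right end $|\zeta|\le\kappa$. By $(*)$, $|\zeta|\le\kappa+\ell$ on $[kT_0,T]$. Hence $|\xi|\le2\kappa+\ell<r-\gamma$ on $[L,T]$, a contradiction.

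Thus $m<\tau_J\le2m$ implies $\boldsymbol X\in F$. By Proposition 1(1) and (7), uniformly in $x\in J$,

$$q_\eta(x)=\frac KL\,\mathbf E\big[f(X_{\tau_J})\,\mathbb I\{\eta m<\eta\tau_J\le2\eta m\}\ \big|\ E_\eta\big]+o(1).\tag{8}$$

This proves the uniform bound.

If $x_\eta\to0$, the conditioned paths converge in law to $\xi^*=h(0,\boldsymbol w^*,\boldsymbol t^*)$. This path rests at $0$ until $t_1^*$ and is bounded by $\ell$ before $t_k^*$. At $t_k^*$ it jumps to $g^*=g(\boldsymbol w^*,\boldsymbol s^*)$, where $s_i^*=t_{i+1}^*-t_i^*$. Almost surely $t_k^*\notin\{L,2L\}$ and, since $\mu(\partial J)=0$, also $g^*\notin\partial J$. There are two cases.

- If $g^*\in J$, then $\xi^*$ stays in a compact subset of $J$, so nearby paths never leave $J$.
- If $g^*\notin J^-$, then the exit times and locations of paths converging to $\xi^*$ in $J_1$ converge to $t_k^*$ and $g^*$.

Skorokhod's representation theorem and bounded convergence in (8) now give

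$$q_\eta(x_\eta)\to\frac1L\int_{0<t_1<\dots<t_k}\int f(g)\,\mathbb I\{g\notin J,\ L<t_k\le2L\}\,\nu^{\otimes k}(d\boldsymbol w)\,d\boldsymbol t,\tag{9}$$

where $g=g(\boldsymbol w,\boldsymbol s)$ and $s_i=t_{i+1}-t_i$. We have dropped the restriction $|w_i|>c$, which is automatic because the contributing paths lie in $F$.

If some $s_i\ge T_0$, the path returns to $[-\kappa,\kappa]$ with at most $k-1$ jumps left, and $(*)$ gives $g\in J$. So all contributing $s_i$ are below $T_0$. In the variables $(\boldsymbol s,t_k)$ the constraint $t_1>0$ is then redundant, and integrating out $t_k$ shows that the limit in (9) is $\mu_J(f)$. With $f=1$, (8) gives $\mu(J^{\complement})\le K/L$. ∎

### 3.2 Proof of Theorem 2

Lemmas 2 and 3 give $0<C_b^*<\infty$. Start the chain at arbitrary points $x_\eta\in I_\epsilon$, and take $\gamma<\epsilon$. The case $k=0$ of Lemma 1 is a law of large numbers: for every horizon $T$ and every $u>0$,

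$$\sup_{z\in J}\mathbf P\Big(\max_{j\le T/\eta}|X_j(z)-y_{\eta j}(z)|>u\Big)\to0.\tag{10}$$

*Step 1: the hazard rate.* Let $N\triangleq\lceil\tau_J/m\rceil$ be the index of the block in which the chain leaves $J$. By (10), $\mathbf P(N=1)\to0$. For $i\ge0$, the Markov property at time $im$ gives

$$\mathbf E\big[f(X_{\tau_J});N=i+2\big]=\Delta\,\mathbf E\big[q_\eta(X_{im});N>i\big]=\Delta\big(\mu_J(f)\,\mathbf P(N>i)+e_{\eta,i}\big),\tag{11}$$

where the errors $e_{\eta,i}\triangleq\mathbf E[q_\eta(X_{im})-\mu_J(f);N>i]$ are uniformly bounded by Lemma 3.

Given $\theta>0$, Lemma 3 provides $u>0$ such that $|q_\eta-\mu_J(f)|\le\theta$ on $[-u,u]$ for small $\eta$. Choose $i_0$ such that $|y_s(z)|\le u/2$ for $z\in J$ and $s\ge i_0L/2$. By the Markov property at time $(i-i_0)m$ and (10),

$$\sup_{i\ge i_0}\mathbf P\big(N>i,\ |X_{im}|>u\big)\le\sup_{z\in J}\mathbf P\big(|X_{i_0m}(z)|>u\big)\to0.$$

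Hence $\sup_{i\ge i_0}|e_{\eta,i}|\le\theta+o(1)$. Since $\Delta\to0$ and $\theta$ is arbitrary, $\Delta\sum_{i\le t/\Delta}|e_{\eta,i}|\to0$ for every $t$.

*Step 2: the exponential law.* Let $S\triangleq\Delta N$. Summing (11) over $0\le i\le\lfloor t/\Delta\rfloor-2$ yields, locally uniformly in $t\ge0$,

$$\mathbf E\big[f(X_{\tau_J});S\le t\big]=\mu_J(f)\int_0^t\mathbf P(S>s)\,ds+o(1).\tag{12}$$

For $f=1$, Gronwall's inequality gives $\mathbf P(S>t)\to e^{-\mu_J(1)t}$. Substituting this in (12), we find

$$\mathbf E\big[f(X_{\tau_J});S\le t\big]\to\frac{\mu_J(f)}{\mu_J(1)}\big(1-e^{-\mu_J(1)t}\big).$$

Since $|\eta\lambda^k\tau_J-(\eta m/L)S|\le\Delta$ and $\eta m\to L$, it follows that

$$\big(\eta\lambda^k\tau_J,\ X_{\tau_J}\big)\Rightarrow\mathrm{Exp}\big(\mu(J^{\complement})\big)\otimes\frac{\mu(\,\cdot\setminus J)}{\mu(J^{\complement})},\tag{13}$$

where the parameter of the exponential law is its rate.

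*Step 3: from $J$ to $I$.* We have $\tau=\tau_J$ unless $X_{\tau_J}\in I$. By (13),

$$\limsup_{\eta\downarrow0}\mathbf P(\tau\ne\tau_J)\le\frac{\mu(I^-\setminus J)}{\mu(J^{\complement})},$$

and the right side tends to $\mu(\partial I)/C_b^*=0$ as $\gamma\downarrow0$. The limit law in (13) also converges to its counterpart for $I$, since $J^{\complement}$ decreases to $I^{\complement}$. Therefore

$$\big(C_b^*\eta\lambda^k\tau,\ X_\tau\big)\Rightarrow\mathrm{Exp}(1)\otimes\frac{\mu(\,\cdot\setminus I)}{C_b^*}.$$

Apply the Portmanteau theorem to $[t,\infty)\times B^-$ and $(t,\infty)\times B^\circ$. As the points $x_\eta\in I_\epsilon$ were arbitrary, this gives the two uniform bounds. ∎
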